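\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\ev}{|\mathrm{ev}\rangle}
\newcommand{\od}{|\mathrm{od}\rangle}

\begin{document}

\title{Nearly Tight Quantum Query Bounds for Toeplitz Systems\\ without a Generating-Function Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wan et al.\ gave an asymptotic quantum algorithm for Toeplitz systems that uses an oracle for the generating function. They asked whether an exponential speedup is possible when the matrix is given instead by its entries, or by the data structure of Wossnig, Zhao and Prakash. We show that it is not, even in the Wiener class, and we determine the worst-case quantum query complexity at constant accuracy up to powers of $\log n$. Let $T$ be an $n\times n$ Toeplitz matrix with $\|T\|\le1$, $\|T^{-1}\|\le\kappa$ and $\sum_k|t_k|\le\chi$, where $n$ is a power of two, $\kappa\ge8$ and $8\le\chi\le2\sqrt n$. The complexity is the smaller of $n$ and $\chi\kappa\,[n/(\chi\max\{\chi,\kappa\})]^{\gamma}$. Here $\gamma=1/2$ for entry access, and $\gamma=(p-1)/(4p-2)$ when partial sums of $|T_{ij}|^p$ are stored. For bounded $\chi$ and $\kappa\le n$ this is $\sqrt{\kappa n}$ with entry access and $\kappa^{5/6}n^{1/6}$ with the data structure in question. Both upper bounds improve polynomially on earlier algorithms, and the lower bounds hold for positive definite circulant matrices.
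\end{abstract}

\maketitle

\section{Introduction}

Since the algorithm of Harrow, Hassidim and Lloyd \cite{hhl}, linear systems have been a main source of quantum speedups in numerical computation. For general $d$-sparse matrices with condition number $\kappa$, the query complexity at accuracy $\varepsilon$ is now known to be $\Theta(\kappa\sqrt d\log(1/\varepsilon))$ \cite{mori,patel,bhk,brsl}. An exponential speedup for a dense matrix must therefore come from its structure or from the way it is stored.

Toeplitz matrices are a natural test of both possibilities. They describe stationary time series and discretized convolution equations \cite{gray}, and they are specified by only $2n-1$ numbers $t_k$. These are often the Fourier coefficients of a generating function $f$. A family is in the Wiener class if its Wiener norm $\sum_k|t_k|$ stays bounded. For a positive generating function in this class, classical preconditioned iterations solve the system in $O(n\log n)$ operations \cite{channg}.

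In the quantum setting, circuits for multiplying by Toeplitz and circulant matrices were given in \cite{mw,zw}. Wan et al.\ \cite{wan18} approached the linear system through an associated circulant matrix, which they invert in time about $\kappa\log^2n$ given an oracle for the values of $f$. Their paper closes with a question: can an exponential improvement be obtained from black-box access to the entries, or in the model of Wossnig, Zhao and Prakash \cite{wzp}? That model stores partial sums of the squared entries in binary trees \cite{kp17}. General-purpose solvers for it cost $\tO(\kappa\|T\|_F)\le\tO(\kappa\sqrt n)$ \cite{cgj}.

The closest later work is \cite{wan21}. For the Wiener class it gives $\tO(\kappa\sqrt n)$ queries in the black-box model. It also gives $\tO(\kappa)$ with a different data structure, which stores partial sums of $|t_k|$ rather than of $|t_k|^2$; storing other powers was proposed in \cite{kp20}. This does not settle the model of \cite{wzp}, and it does not show whether the Wiener condition is needed.

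In this paper we determine the query complexity in all of these models, at constant accuracy and up to powers of $\log n$, as a function of the dimension, the condition number and the Wiener norm. Table~\ref{tab} shows the two extreme cases. The answer to the question of \cite{wan18} is negative in both of its models. In the model of \cite{wzp} the exponent of $n$ for the Wiener class is $1/6$. Thus the earlier $\sqrt n$ can be improved, but only to $n^{1/6}$. The exponential speedup of \cite{wan21} disappears if the Wiener condition is dropped, or if the stored power is raised from $1$ to any fixed $p>1$.

\begin{table}[t]
\caption{\label{tab}Worst-case quantum query complexity at constant accuracy, up to powers of $\log n$. Each entry is to be replaced by $n$ when it exceeds $n$.}
\begin{ruledtabular}
\begin{tabular}{lcc}
Access & Wiener class & All Toeplitz\\ \hline
Entries only & $\kappa^{1/2}n^{1/2}$ & $\kappa\sqrt n$\\
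Sums of $|T_{ij}|^2$ & $\kappa^{5/6}n^{1/6}$ & $\kappa\sqrt n$\\
Sums of $|T_{ij}|$ & $\kappa$ & $\kappa\sqrt n$
\end{tabular}
\end{ruledtabular}
\end{table}

The exponent $1/6$ has a short explanation. A run of $s$ coefficients equal to $1/s$ moves an eigenvalue by a constant. Its sum of squares can be imitated by two opposite spikes, which use only $O(s^{-1/2})$ of the Wiener norm. So the run can be hidden among $\sqrt s$ such decoys, each occupying $s$ diagonals. Taking $s^{3/2}\approx n$ leaves a search among $n^{1/3}$ places.

Section~\ref{sec:review} defines the models and states the main theorem. Section~\ref{sec:lower} proves the lower bound. The matching algorithm is described in Sec.~\ref{sec:alg} and analyzed in Sec.~\ref{sec:analysis}. Section~\ref{sec:special} treats the generating functions considered in \cite{wan18}, and the last two sections give a discussion and the conclusion.

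\section{A review of Toeplitz systems and their input models}\label{sec:review}

Throughout, $n$ is a sufficiently large power of two, and $\tO,\tOm,\tTh$ hide powers of $\log n$. Write
\begin{equation}
T=\sum_{|k|<n}t_kZ_k ,
\end{equation}
where $(Z_k)_{ij}$ is $1$ if $i-j=k$ and $0$ otherwise. We assume that
\begin{equation}\label{eq:class}
\|T\|\le1,\qquad \|T^{-1}\|\le\kappa,\qquad \sum_{|k|<n}|t_k|\le\chi ,
\end{equation}
with $\kappa$ and $\chi$ known. The first row and the first column have Euclidean norm at most $1$, so the last condition is no restriction when $\chi=2\sqrt n$.

The task is to output a state within trace distance $1/100$ of $|x\rangle=x/\|x\|$, where $x=T^{-1}b$. The unit vector $b$ is given by a preparation unitary. We count only queries to $T$. They may be made in superposition, and they return exact values.

In the \emph{entry model}, a query $k$ returns $t_k$. In the \emph{$p$-norm model}, for fixed $1\le p<\infty$, one may also name two intervals $I,I'$ and receive
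\begin{equation}\label{eq:rect}
\sum_{i\in I}\sum_{j\in I'}|T_{ij}|^p .
\end{equation}
Every number stored in the data structure of \cite{kp17,wzp} is determined by an entry or by a sum (\ref{eq:rect}) with $p=2$. Conversely, our algorithm only asks for sums over segments of the first and last rows, and each of these takes $O(\log n)$ lookups in that structure. Both of our bounds for $p=2$ therefore apply to it.

Put $\beta=1-1/p$ and
\begin{equation}
\gamma=\begin{cases}1/2&\text{(entry model)},\\[2pt]
\dfrac{\beta}{2(1+\beta)}=\dfrac{p-1}{4p-2}&\text{($p$-norm model)}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa\ge8$ and $8\le\chi\le2\sqrt n$, and put $D=\chi\max\{\chi,\kappa\}$. In each of these models, the worst-case quantum query complexity of the task under (\ref{eq:class}) is
\begin{equation}\label{eq:main}
\tTh\Big(\min\big\{n,\ \chi\kappa\,(n/D)^{\gamma}\big\}\Big).
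\end{equation}
The lower bound holds for real symmetric positive definite circulant matrices and one fixed $b$.
\end{theorem}

It suffices to treat $\chi\kappa\le n$. Indeed, if $\chi\kappa\ge n$, the second term in (\ref{eq:main}) is at least $n/2$. The upper bound then follows by reading all entries, and the lower bound by decreasing $\kappa$ to $n/\chi$.

We use the adversary method in the following form.

\begin{theorem}[\cite{ambainis}]\label{thm:adv}
Consider a nonempty relation between inputs $X$ and inputs $Y$ with different answers. Suppose each $X$ has at least $m$ neighbors and each $Y$ at least $m'$. Let $l_{X,i}$ count the neighbors of $X$ that differ from it at position $i$, and define $l_{Y,i}$ likewise. Let $l$ be the maximum of $l_{X,i}l_{Y,i}$ over related pairs and positions with $X_i\ne Y_i$. Then every bounded-error quantum algorithm makes $\Omega(\sqrt{mm'/l})$ queries.
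\end{theorem}

\section{Lower Bound}\label{sec:lower}

Fix a large absolute constant $C_0$, and put $\delta=2^{-22}$. The small size of $\delta$ matters only in Sec.~\ref{sec:special}. We have $D\le4n$, and the class (\ref{eq:class}) shrinks when $\chi$ or $\kappa$ decreases. Divide each of them by a large constant multiple of $\ln n$, without going below $8$. This changes (\ref{eq:main}) by a power of $\log n$, and it lets us assume
\begin{equation}\label{eq:room}
D\le\frac{\delta n}{8C_0\ln n}.
\end{equation}
Set
\begin{equation}
\begin{aligned}
q&=\lfloor\chi\kappa/12\rfloor, &\quad \Delta&=\lceil C_0(\chi/\kappa)\ln n\rceil,\\
J&=2q\Delta, & a&=1/(4\kappa\Delta).
\end{aligned}
\end{equation}
Then $J\le C_0D\ln n$, so $\ell=\lfloor\delta n/J\rfloor$ is at least $8$. In the entry model put $s=1$ and $M=\ell$. In the $p$-norm model put
\begin{equation}
s=\lfloor(\ell/2)^{1/(1+\beta)}\rfloor\ge2,\qquad M=\lfloor s^\beta\rfloor+1 .
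\end{equation}
In every case $Ms\le\ell$ and $M-1=\Omega(\ell^{2\gamma})$.

We reduce from the following problem, which composes approximate counting \cite{nw} with search.

\begin{lemma}\label{lem:hidden}
Let $X\in\{0,\pm1\}^{J\times M}$ have exactly one nonzero entry $\sigma_i$ in each row $i$. Deciding whether $\sum_i\sigma_i$ is $0$ or $2\Delta$ requires $\Omega(q\sqrt{M-1})$ quantum queries to $X$.
\end{lemma}
The proof is in Appendix~\ref{app:lower}.

Given $X$, we define a real sequence $h_j$, $0\le j<\delta n$. Take $J$ consecutive regions of length $\ell$, one for each row of $X$. In each region take $M$ consecutive slots of length $s$, one for each entry of that row. Outside the slots $h$ is zero. In region $i$, the slot of the nonzero entry holds the \emph{signal}
\begin{equation}
\sigma_i\,\frac as\,(1,1,\dots,1).
\end{equation}
In the entry model the other slots hold zero. In the $p$-norm model they hold the \emph{decoy}
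\begin{equation}
\xi_i\,2^{-1/p}a s^{-\beta}\,(1,0,\dots,0,-1),
\end{equation}
where $\xi_i=\pm1$ is a sign chosen by the reduction. A signal and a decoy have the same sum of $|h_j|^p$. The decoys of one region have total $1$-norm at most $2a$. Hence
\begin{equation}\label{eq:hsum}
\sum_jh_j=a\sum_i\sigma_i,\qquad \|h\|_1\le3aJ\le\chi/8 .
\end{equation}

Let $S$ be the cyclic shift on $\mathbb C^n$, and put
\begin{equation}
\begin{aligned}
H&=\sum_jh_j\big(S^{2j+1}+S^{-2j-1}\big),\\
g(\theta)&=2\sum_jh_j\cos\big((2j+1)\theta\big).
\end{aligned}
\end{equation}
The eigenvalues of $H$ are the numbers $g(2\pi l/n)$. By (\ref{eq:hsum}), $g(0)$ is $0$ or $1/\kappa$ according to the answer for $X$. Randomizing the input keeps the other eigenvalues small.

\begin{lemma}\label{lem:flat}
Permute the rows of $X$ uniformly at random, shift each row cyclically by an independent uniform amount, and choose the $\xi_i$ independently and uniformly. If $C_0$ is large enough, then with probability at least $0.999$,
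\begin{equation}\label{eq:flat}
|g(2\pi l/n)|\le1/4\qquad\text{for all integers } l.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:lower}.

Let $\ev$ and $\od$ be the uniform superpositions of the even and of the odd indices. Let $P$ project onto their span, so that $P_{ij}=2/n$ for even $i-j$ and $P_{ij}=0$ otherwise. Our system is
\begin{equation}\label{eq:instance}
T=\tfrac12(I-P)+\tfrac2\kappa P+H,\qquad b=\ev .
\end{equation}
The matrix is real, symmetric and circulant. We have $H\ev=g(0)\od$ and $H\od=g(0)\ev$, so the eigenvalues on the range of $P$ are $2/\kappa\pm g(0)\in[1/\kappa,3/\kappa]$. Under (\ref{eq:flat}), the other eigenvalues lie in $[1/4,3/4]$. The Wiener norm is at most twice the $1$-norm of a column, hence at most $2+4\|h\|_1\le\chi$. So $T$ is positive definite and satisfies (\ref{eq:class}).

The solution is proportional to
\begin{equation}
(2/\kappa)\ev-g(0)\od .
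\end{equation}
Measuring it gives an odd index with probability $0$ or $1/5$. Including the error of the solver and the failure of (\ref{eq:flat}), the probability is at most $0.011$ in one case and at least $0.189$ in the other. A constant number of runs therefore decides the problem of Lemma~\ref{lem:hidden}.

It remains to simulate the queries to $T$. The even diagonals do not depend on $X$, and each odd diagonal depends on at most one entry of $X$. This handles entry queries. A sum (\ref{eq:rect}) equals $\sum_k\nu(k)|t_k|^p$, where $\nu(k)$ counts the pairs in $I\times I'$ with $i-j=k$. The function $\nu$ is piecewise linear with at most four break points.

Each slot appears in $T$ as four arithmetic progressions of diagonals, through the indices $\pm(2j+1)$ and $\pm(n-2j-1)$. The intervals spanned by all these progressions are disjoint. Suppose one of them contains no break point in its interior. Then $\nu$ is affine on it. For both a signal and a decoy, the values $|h_j|^p$ are symmetric about the middle of the slot, and their totals agree. So this progression contributes the same amount in both cases. The sum (\ref{eq:rect}) thus depends on at most four entries of $X$, whose positions are determined by the query. It can be computed coherently with $O(1)$ queries to $X$.

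By Lemma~\ref{lem:hidden}, a solver makes
\begin{equation}
\Omega\big(q\sqrt{M-1}\big)=\Omega\Big(\chi\kappa\Big(\frac n{D\ln n}\Big)^{\gamma}\Big)
\end{equation}
queries. This proves the lower bound in Theorem~\ref{thm:main}.

\section{Quantum Algorithm}\label{sec:alg}

The algorithm replaces $Tx=b$ by a network of local equations on a binary tree. Copies of $x$ travel down to the leaves, leaf $k$ multiplies its copy by $t_kZ_k$, and partial sums travel back up. The cost depends on weights placed on the nodes, and we choose the weights from the stored norms.

Set $t_{-n}=0$ and $Z_{-n}=0$, and take the complete binary tree with leaves $k=-n,\dots,n-1$. It has $L=\log_2n+2$ levels, and the root has depth $0$. We identify a node $v$ with its interval of leaves. Its size is $s_v$ and its children are $v0$ and $v1$. Put
\begin{equation}
T_v=\sum_{k\in v}t_kZ_k,\qquad \lambda_v=\sum_{k\in v}|t_k| .
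\end{equation}
In the $p$-norm model let $\eta_v=(\sum_{k\in v}|t_k|^p)^{1/p}$. In the entry model let $\eta_v=|t_k|$ at leaf $k$ and $\eta_v=0$ at internal nodes. In all cases $\eta_v$ costs $O(1)$ queries, and $\eta_v\le\lambda_v$ with equality at the leaves. In the $p$-norm model, H\"older's inequality also gives
\begin{equation}\label{eq:holder}
\lambda_v\le s_v^{\beta}\eta_v .
\end{equation}
The weights are
\begin{equation}\label{eq:weights}
w_v=\eta_v+\frac{\chi s_v}{2n}+\chi\,\mu(v),
\end{equation}
where $\mu$ is a classically known measure on the leaves, of total mass at most $1$. Each level has weight at most $3\chi$, so
\begin{equation}
\sum_vw_v\le W:=3\chi L .
\end{equation}

The network has a scalar variable $\alpha$, a vector $u_*\in\mathbb C^n$, and vectors $u_v,y_v\in\mathbb C^n$ for every node. For parameters $R,\tau,\epsilon>0$, we give the space of all $\zeta=(\alpha,u_*,(u_v),(y_v))$ the Hilbert norm
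\begin{equation}\label{eq:norm}
\begin{aligned}
\|\zeta\|^2={}&|\alpha|^2+\|u_*\|^2\\
&+\epsilon^2\sum_v\Big(\frac{w_v}W\|u_v\|^2+\frac{\|y_v\|^2}{Rw_v}\Big).
\end{aligned}
\end{equation}
The equations are
\begin{equation}\label{eq:network}
\begin{aligned}
\text{top:}\quad&u_{\rt}=u_*,\quad y_{\rt}=\alpha b/\tau,\\
\text{internal }v:\quad&u_{v0}=u_{v1}=u_v,\quad y_v=y_{v0}+y_{v1},\\
\text{leaf }k:\quad&y_k=t_kZ_ku_k .
\end{aligned}
\end{equation}
Let $\cA$ be the subspace satisfying the equations of the nodes of even depth. Let $\cB$ be the subspace satisfying those of odd depth and the top equations.

Within either group, different nodes involve disjoint sets of variables. So the reflections about $\cA$ and $\cB$ are direct sums of local reflections. Each local reflection depends on $T$ only through at most three weights and one coefficient. We can query these, apply the local reflection and uncompute them. With $\Pi_\cA,\Pi_\cB$ the orthogonal projectors, it follows that
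\begin{equation}
U=(2\Pi_\cA-I)(2\Pi_\cB-I)
\end{equation}
costs $O(1)$ queries and $O(1)$ calls to the preparation of $b$ and its inverse. The contraction
\begin{equation}
F_N=\frac1N\sum_{j=0}^{N-1}U^j
\end{equation}
can be applied with $O(N)$ queries, by postselecting a control register on the uniform state.

The half of the network formed by the variables $u$ also provides a \emph{sampler}. It returns a leaf or reports failure, and it is specified in Lemma~\ref{lem:sample} and its proof. The whole procedure has four steps.\\[4pt]
\textbf{Algorithm:}\\
1. Set $\mu=0$. If $\kappa<\chi$, go to step 3.\\
2. For $K=1,2,4,\dots$, as long as $K<\chi\kappa$, run the sampler $\Theta(KL\log n)$ times with the current weights. After each round, reset $\mu(k)$ to the fraction of that round's runs that returned leaf $k$.\\
3. Choose $\tau$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2\kappa\rceil}\}$. Apply $F_N$ to the unit vector $e=(1,0,0,0)$.\\
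4. Measure whether the postselection succeeded and the state lies in the $u_*$ component. If so, output that component. Otherwise return to step 3, at most $O(\log n)$ times.\\[4pt]
The values of $R$, $\epsilon$ and $N$ are fixed by the analysis below.

\section{Error Analysis and Query Count}\label{sec:analysis}

Both uses of the network rest on a form of the effective spectral gap lemma \cite{lmrss}, valid for any two subspaces.

\begin{lemma}\label{lem:gap}
The operators $F_N$ and $F_N^\dagger$ fix every vector of $\cA\cap\cB$. Let $e'\in\cA$, and let $\Phi$ be a linear functional that vanishes on $\cB$ and agrees with $\langle e',\cdot\rangle$ on $\cA$. Then $\|F_Ne'\|\le\|\Phi\|/N$.
\end{lemma}
\begin{proof}
The first claim holds because both reflections fix $\cA\cap\cB$. Write $\Phi=\langle\omega,\cdot\rangle$. Then $\Pi_\cB\omega=0$ and $\Pi_\cA\omega=e'$, so $U\omega=\omega-2e'$. The sum telescopes to $F_Ne'=(I-U^N)\omega/(2N)$.
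\end{proof}

The next three lemmas are proved in Appendices \ref{app:solve}, \ref{app:sample} and \ref{app:square}.

\begin{lemma}\label{lem:solve}
Suppose that $R$ is a known upper bound on
\begin{equation}\label{eq:R}
\Big\|\sum_v\frac{T_v^\dagger T_v}{w_v}\Big\|\quad\text{and}\quad\Big\|\sum_v\frac{T_vT_v^\dagger}{w_v}\Big\| .
\end{equation}
For suitable $\epsilon$ and $N$, steps 3 and 4 use $\tO(\kappa\sqrt{WR})$ queries and output $|x\rangle$ within trace distance $1/200$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Suppose that $\rho\ge1$ is a known upper bound on all the ratios $\lambda_v/w_v$. There is a sampler that uses $\tO(\sqrt\rho)$ queries and, for every node $v$, returns a leaf of $v$ with probability at least $\lambda_v/(4W)-n^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:square}
When $v$ runs over one level of the tree, both $\sum_vT_v^\dagger T_v$ and $\sum_vT_vT_v^\dagger$ have norm $O(L^2\|T\|^2)$.
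\end{lemma}

We now prove the upper bound in Theorem~\ref{thm:main}. Since $W=\tO(\chi)$, Lemma~\ref{lem:solve} gives the required count for steps 3 and 4 once we show that one can take
\begin{equation}\label{eq:goal}
R=\tO\big(\chi\,(n/D)^{2\gamma}\big).
\end{equation}
We will use the inequality
\begin{equation}\label{eq:interp}
\min\{s^\beta,A/s\}\le A^{\beta/(1+\beta)}\qquad(A,s>0),
\end{equation}
which bounds a minimum by a weighted geometric mean.

\emph{The case $\kappa<\chi$.} Here $D=\chi^2$. Consider the level whose nodes have size $s$. By Lemma~\ref{lem:square} and $w_v\ge\chi s/(2n)$, it contributes $O(L^2n/(\chi s))$ to either norm in (\ref{eq:R}). In the entry model this already gives (\ref{eq:goal}). In the $p$-norm model, $\|T_v\|\le\lambda_v$ and (\ref{eq:holder}) show that the contribution is also at most $\sum_v\lambda_v^2/w_v\le\chi s^\beta$. Apply (\ref{eq:interp}) with $A=n/\chi^2$ and sum over the levels to obtain (\ref{eq:goal}).

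\emph{The case $\kappa\ge\chi$.} Here $D=\chi\kappa$. Call $\mu$ \emph{$K$-good} if
\begin{equation}
\mu(v)\ge\frac{\lambda_v}{26\chi L}\qquad\text{whenever }\lambda_v>\chi/K .
\end{equation}
The zero measure is $1$-good. Suppose $\mu$ is $K$-good. A node with $\lambda_v>\chi/K$ has $\lambda_v/w_v\le26L$. Any other node has $\lambda_v/w_v\le2n/(Ks_v)$, and in the $p$-norm model also $\lambda_v/w_v\le s_v^\beta$. By (\ref{eq:interp}), in every model we may take
\begin{equation}\label{eq:rho}
\rho=26L+(2n/K)^{2\gamma}.
\end{equation}

Now run the sampler with this $\rho$, where $K<\chi\kappa\le n$. If $\lambda_v>\chi/(2K)$, one run returns a leaf of $v$ with probability at least
\begin{equation}
\frac{\lambda_v}{12\chi L}-n^{-3}\ge\frac{\lambda_v}{13\chi L}\ge\frac1{26KL}.
\end{equation}
Take a sufficiently large multiple of $KL\log n$ runs. By the Chernoff bound and a union bound over the fewer than $4n$ nodes, the new measure is $2K$-good except with probability $n^{-2}$.

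This round costs $\tO(K^{1-\gamma}n^\gamma)$ queries, so step 2 costs $\tO(\chi\kappa(n/D)^\gamma)$ in total. With probability at least $1-1/200$ it ends with a $D$-good measure. In that event both norms in (\ref{eq:R}) are at most
\begin{equation}
\sum_v\lambda_v^2/w_v\le\rho\,\chi L,
\end{equation}
with $\rho$ given by (\ref{eq:rho}) at $K=D$. This is (\ref{eq:goal}). The total error is at most $1/100$, and Theorem~\ref{thm:main} is proved.

\section{Special case}\label{sec:special}

Reference \cite{wan18} considers the matrices $T_n(f)$ whose entries are the Fourier coefficients of a strictly positive continuous function $f$. It replaces them by the circulant matrices $C_n(f)$ with eigenvalues $f(2\pi l/n)$. The lower bound persists in this setting, even when $f_{\max}/f_{\min}\le4$.

\begin{theorem}\label{thm:symbol}
Let $8\le\chi\le2\sqrt n$. Suppose $f$ is promised to be a real trigonometric polynomial of degree less than $n$, with $1/5\le f\le4/5$ and Wiener norm at most $\chi$. Given $T_n(f)$ in any of our models, solving $T_n(f)x=\ev$ to trace distance $1/100$ requires $\tOm(\chi^{1-2\gamma}n^{\gamma})$ queries in the worst case. The same holds for solving $C_n(f)x=\ev$.
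\end{theorem}
\begin{proof}
Use the construction of Sec.~\ref{sec:lower} with $\kappa=8$, and put $f=\frac12+g$. Its Wiener norm is at most $\frac12+2\|h\|_1\le\chi$. The degree of $g$ is less than $2\delta n$. Under (\ref{eq:flat}), Bernstein's inequality gives $\|g\|_\infty\le\frac14+2\pi\delta\|g\|_\infty$, so $\|g\|_\infty\le0.3$ and $f$ meets the promise. Queries to $T_n(f)$ are simulated as before, with two progressions per slot.

We have $C_n(f)=\frac12I+H$ and $g(0)\in\{0,\frac18\}$. Hence measuring the normalization of $x_C=C_n(f)^{-1}\ev$ gives an odd index with probability $0$ or $1/17$.

The difference $C_n(f)-T_n(f)$ has norm at most $0.6$, and it vanishes outside the first and last $2\delta n$ columns. The entries of $x_C$ depend only on parity, so its restriction to these indices has norm $2\sqrt\delta\,\|x_C\|$. Since $\|T_n(f)^{-1}\|\le5$,
\begin{equation}
\big\|T_n(f)^{-1}\ev-x_C\big\|\le6\sqrt\delta\,\|x_C\| .
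\end{equation}
The normalized solutions differ by at most $12\sqrt\delta<0.006$. For either system, a solver therefore yields an odd index with probability at most $0.017$ in one case and at least $0.041$ in the other. Lemma~\ref{lem:hidden} completes the proof.
\end{proof}

Theorem~\ref{thm:symbol} also limits the second algorithm of \cite[Sec.~V]{wan18}. That algorithm is stated for the Wiener class. It uses an oracle preparing a state proportional to $\sum_kt_k|k\rangle$, and its stated cost is polylogarithmic in $n$ when the condition number and the accuracy are constant. Such a state takes $O(\log n)$ queries in the $2$-norm model \cite{kp17}. So the stated cost cannot hold uniformly over the functions of Theorem~\ref{thm:symbol} with $\chi=8$, which need $\tOm(n^{1/6})$ queries.

This is a worst-case statement, in which $f$ may vary with $n$. It does not concern a single fixed $f$ as $n\to\infty$. Nor does it apply to an oracle for the values of $f$, since the one value $f(0)$ decides our instances.

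\section{Discussion}

Some cases of Theorem~\ref{thm:main} were known. In the entry model, the upper bound for $\chi\ge\kappa$ follows from the general solvers of \cite{bhk,brsl}, which have a better dependence on the accuracy. The entry lower bound $\Omega(\sqrt n)$ at constant $\kappa$ follows from the usual way of hiding a search problem in a cyclic shift \cite{bc,bhk}. The upper bound for $p=1$ is that of \cite{wan21}. The joint lower bounds of \cite{mori,patel,bhk,brsl} concern general sparse matrices, and they do not cover Toeplitz matrices or stored partial sums.

The algorithm borrows several ideas. Enlarging a system by copies of its variables is central to \cite{bhk}, and projecting onto a kernel that encodes the solution appears in \cite{dalzell,brsl}. The sampler is a quantum walk of the kind used for electrical networks and for estimating tree sizes \cite{belovs,ak}. Finding the heavy coordinates first is Hamoudi's idea for preparing many copies of a state \cite{hamoudi}. The additions here are the weights (\ref{eq:weights}), their refinement by sampling, and the operator bound (\ref{eq:R}). The last of these lets cancellation between diagonals reduce the cost when the Wiener norm is large.

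Three matters remain open. We have counted queries and not gates. We have not determined the best dependence on the accuracy. Finally, our lower bound in $\kappa$ refers to the condition number of the matrix. For generating functions we have treated only a bounded ratio $f_{\max}/f_{\min}$, and we have not shown the same growth in that ratio.

\section{Conclusion}

Toeplitz systems admit no worst-case exponential quantum speedup from entry access or from stored sums of squares, even when they are well conditioned and in the Wiener class. This answers the question of \cite{wan18}. Theorem~\ref{thm:main} gives the query complexity at constant accuracy up to logarithmic factors. For well-conditioned systems in the Wiener class, the stored sums of squares reduce it from $n^{1/2}$ to $n^{1/6}$. Without a bound on the Wiener norm, storing sums of $p$th powers saves at most logarithmic factors.

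\appendix

\section{Proof of Lemmas \ref{lem:hidden} and \ref{lem:flat}}\label{app:lower}

For Lemma~\ref{lem:hidden}, an array $X$ with sum $0$ has $q\Delta$ negative rows. Relate it to every array $Y$ obtained as follows: choose $\Delta$ negative rows, and in each of them erase the $-1$ and write $+1$ in a different column. Then $Y$ has sum $2\Delta$ and has $(q+1)\Delta$ positive rows. The numbers of neighbors are exactly
\begin{equation*}
\begin{aligned}
m&=\binom{q\Delta}{\Delta}(M-1)^\Delta,\\
m'&=\binom{(q+1)\Delta}{\Delta}(M-1)^\Delta .
\end{aligned}
\end{equation*}

A position where two related arrays differ is nonzero in one and zero in the other. For the array in which it is nonzero, at most a fraction $1/q$ of the neighbors differ there, because its row must be chosen. For the other array the fraction is at most $1/(q(M-1))$, because its column must be chosen too. So $mm'/l\ge q^2(M-1)$, and Theorem~\ref{thm:adv} applies.

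For Lemma~\ref{lem:flat}, the cyclic shifts make the columns of the nonzero entries independent of the signs $\sigma_i$. Condition on these columns and fix $\theta$. Then
\begin{equation*}
g(\theta)=\sum_i\sigma_ig_i+\sum_i\xi_ig_i',
\end{equation*}
where $g_i$ and $g_i'$ are fixed real numbers with $|g_i|\le2a$ and $|g_i'|\le4a$. The positive rows form a uniformly random subset of a given size. The mean of the first sum has modulus at most $(2\Delta/J)\cdot2aJ=1/\kappa\le1/8$. The second sum has mean zero.

Hoeffding's inequality holds both for independent variables and for sampling without replacement \cite{hoeffding}. It shows that each sum deviates from its mean by more than $1/16$ with probability at most $2\exp(-c_0/(Ja^2))$, for an absolute constant $c_0>0$. Now
\begin{equation*}
Ja^2=\frac{q}{8\kappa^2\Delta}\le\frac1{96C_0\ln n}.
\end{equation*}
For large $C_0$, a union bound over the $n$ values of $\theta$ proves the lemma.

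\section{Proof of Lemma \ref{lem:solve}}\label{app:solve}

Fix $\tau$ and $0<\epsilon\le1/40$. Put $c=\tau/(\tau^2+\|x\|^2)$, so that $c\|x\|\le1/2$. Define
\begin{equation*}
z=\big(\tau,x,(x)_v,(T_vx)_v\big),\qquad z_0=(\tau,x,0,0).
\end{equation*}
The vector $z$ satisfies all of (\ref{eq:network}), so $F_Nz=z$. By (\ref{eq:norm}) and the first bound in (\ref{eq:R}), $\|z-z_0\|^2\le2\epsilon^2\|x\|^2$. Therefore
\begin{equation}\label{eq:near}
\|F_N(cz_0)-cz_0\|\le2c\|z-z_0\|\le2\epsilon .
\end{equation}

The vector $e'=e-cz_0$ is the component of $e$ orthogonal to $z_0$, so $\|e'\|\le1$. It lies in $\cA$, because $\alpha$ and $u_*$ occur only in the top equations. Put $r=c\,(T^\dagger)^{-1}x$, so that $\|r\|\le\kappa/2$. Define linear functionals
\begin{equation*}
\begin{aligned}
\varphi_*(\zeta)&=\langle r,\ \alpha b/\tau-Tu_*\rangle,\\
\varphi_v(\zeta)&=\langle r,\ y_v-T_vu_v\rangle .
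\end{aligned}
\end{equation*}
We have $T^\dagger r=cx$ and $\langle r,b\rangle/\tau=c\|x\|^2/\tau=1-c\tau$. Hence $\varphi_*=\langle e',\cdot\rangle$.

The top equations imply $\varphi_*=\varphi_{\rt}$. The equations of an internal node imply $\varphi_v=\varphi_{v0}+\varphi_{v1}$, and the equation of a leaf implies $\varphi_k=0$. Consider
\begin{equation*}
\Phi=\varphi_*-\sum_v(-1)^{\mathrm{depth}(v)}\varphi_v .
\end{equation*}
Grouping each node of even depth with its children shows that $\Phi=\varphi_*$ on $\cA$. Grouping each node of odd depth with its children, and $\varphi_*$ with $\varphi_{\rt}$, shows that $\Phi=0$ on $\cB$. In the norm dual to (\ref{eq:norm}), the second bound in (\ref{eq:R}) gives
\begin{equation*}
\begin{aligned}
\|\Phi\|^2&=\|e'\|^2+\frac1{\epsilon^2}\sum_v\Big(Rw_v\|r\|^2+\frac W{w_v}\|T_v^\dagger r\|^2\Big)\\
&\le1+\frac{\kappa^2WR}{2\epsilon^2}\le\frac{\kappa^2WR}{\epsilon^2}.
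\end{aligned}
\end{equation*}
The last step uses $\kappa^2WR\ge\kappa^2\|T\|^2\ge1$, which follows from the root term in (\ref{eq:R}).

Take $N=\lceil\kappa\sqrt{WR}/\epsilon^2\rceil$. Lemma~\ref{lem:gap} gives $\|F_Ne'\|\le\epsilon$. Together with (\ref{eq:near}), this shows that the $u_*$ component of $F_Ne$ is within $3\epsilon$ of $cx$, for every $\tau$.

Let $m=O(\log n)$ be the number of choices of $\tau$. Since $1\le\|x\|\le\kappa$, one choice has $\|x\|\le\tau\le2\|x\|$, and for it $c\|x\|\ge2/5$. So one attempt succeeds with probability at least $(2/5-3\epsilon)^2/m\ge1/(10m)$. The probability of succeeding with a state orthogonal to $x$ is at most $9\epsilon^2$. Conditioned on success, the infidelity is therefore at most $90m\epsilon^2$, and the trace distance is at most $\sqrt{90m}\,\epsilon$. Choose $\epsilon=10^{-4}/\sqrt m$, and allow $O(m)$ attempts so that all of them fail with probability at most $10^{-3}$. The lemma follows.

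\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

Keep only the variables $u_*$ and $u_v$, now scalars, with squared norm
\begin{equation*}
|u_*|^2+\sum_v\frac{w_v}W|u_v|^2 .
\end{equation*}
Define $\cA$, $\cB$ and $F_N$ as before, using only the equations in (\ref{eq:network}) that set two $u$ variables equal. The all-ones vector $z$ lies in $\cA\cap\cB$, and $\|z\|^2\le2$.

Let $W_v$ be the total weight of the subtree at $v$. By (\ref{eq:weights}), each level of that subtree has weight at most $\lambda_v+w_v$. Hence
\begin{equation}\label{eq:subtree}
W_v\le2L\rho\,w_v .
\end{equation}

Let $e'\in\cA$ be any vector orthogonal to $z$. Write $\hat v$ for the parent of $v$, the parent of the root being $*$. Then
\begin{equation*}
\langle e',\zeta\rangle=\langle e',\zeta-u_*z\rangle=\sum_vm_v\,(u_v-u_{\hat v}),
\end{equation*}
where $m_v$ is the sum of $(w_{v'}/W)\,\overline{e'_{v'}}$ over the nodes $v'$ of the subtree at $v$. The terms with $v$ of odd depth vanish on $\cA$, and those with $v$ of even depth vanish on $\cB$. So the sum $\Phi$ of the latter terms meets the hypothesis of Lemma~\ref{lem:gap}.

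In $\Phi$, the coefficient of $u_*$ is $-m_{\rt}$. The coefficient of $u_v$ is $m_v$ at even depth. At odd depth it is $-m_{v0}-m_{v1}$, or $0$ at a leaf. Let $E_v$ be the part of $\|e'\|^2$ carried by the subtree at $v$. By the Cauchy--Schwarz inequality, the coefficient of $u_v$ has squared modulus at most $E_vW_v/W$, and $|m_{\rt}|\le\|e'\|$. Using (\ref{eq:subtree}) and $\sum_vE_v\le L\|e'\|^2$, we obtain
\begin{equation*}
\|\Phi\|^2\le\|e'\|^2+\sum_v\frac{W_v}{w_v}E_v\le(1+2L^2\rho)\|e'\|^2 .
\end{equation*}

Thus some $N=O(L\sqrt\rho)$ gives $\|\Pi_\cA F_Ne'\|\le\|e'\|/2$. The vector $\Pi_\cA F_Ne'$ again lies in $\cA$ and is orthogonal to $z$, so the estimate can be iterated. The projector $\Pi_\cA$ is the average of $I$ and a reflection, so it too is applied by postselection.

Start from the unit vector with $u_*=1$ and all other variables zero. It lies in $\cA$, and its component along $z$ is $z/\|z\|^2$. After $O(\log n)$ applications of $\Pi_\cA F_N$, the unnormalized state is within $n^{-3}/2$ of $z/\|z\|^2$. Measure the node label. Return it if every postselection succeeded and it is a leaf, and otherwise report failure. In $z/\|z\|^2$, leaf $k$ has squared amplitude
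\begin{equation*}
\frac{w_k}{W\|z\|^4}\ge\frac{|t_k|}{4W}.
\end{equation*}
The approximation changes the probability of any set of leaves by at most $n^{-3}$. This proves the lemma.

\section{Proof of Lemma \ref{lem:square}}\label{app:square}

The claim is immediate for the root. At any other level, the nodes have a size $s\le n$ and are the sets $v(m)=\{k:\lfloor k/s\rfloor=m\}$. Put
\begin{equation*}
T(\theta)=\sum_kt_ke^{ik\theta}Z_k,\qquad G(\theta)=\sum_me^{ims\theta}\,T_{v(m)} .
\end{equation*}
The matrix $T(\theta)$ is $T$ conjugated by a diagonal unitary, so $\|T(\theta)\|=\|T\|$. Expand the $s$-periodic function $k\mapsto e^{-i(k\bmod s)\theta}$ in its discrete Fourier series. With $\theta_j=\theta+2\pi j/s$, this gives
\begin{equation*}
G(\theta)=\sum_{j=0}^{s-1}c_j\,T(\theta_j),\qquad c_j=\frac1s\sum_{k=0}^{s-1}e^{-ik\theta_j}.
\end{equation*}
We have $|c_j|\le\min\{1,\,1/(s|\sin(\theta_j/2)|)\}$, and the $\theta_j$ are spaced $2\pi/s$ apart. So $\sum_j|c_j|=O(\log 2s)$ and $\|G(\theta)\|=O(L\|T\|)$. Averaging $G^\dagger G$ and $GG^\dagger$ over $\theta\in[0,2\pi]$ removes the cross terms and leaves the two sums of the lemma.

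\end{document}
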